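# A short proof of identifiability for multivariate mixtures of two symmetric components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Guo, Wang and Zhang (2014) established that a mixture of two distinct translates of an unknown centrally symmetric distribution on $\mathbb R^d$ is identifiable when the weights are positive and unequal. We give a short, self-contained proof of this theorem. The phase of the characteristic function near the origin extends analytically to the sum of a linear function and a bounded function. The linear part gives the location of the heavier component, the maximum of the bounded part gives the mixing proportion, and its gradient at the origin gives the other location. The proof has no case distinctions, is the same in every dimension, and assumes neither a density nor moments.

**Keywords and phrases:** Characteristic function, Identifiability, Multivariate symmetry, Phase function, Semiparametric mixtures.

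## 1. INTRODUCTION

Finite mixtures are a standard description of data drawn from several unobserved subpopulations [9]. If no parametric form is imposed on the components, some other restriction is needed before they can be recovered from the mixture. One such restriction is independence of the coordinates within each component [1, 6]. Another is that the components are translates of one symmetric distribution $F$, which for two components gives

$$G(x)=\lambda F(x-\mu_1)+(1-\lambda)F(x-\mu_2),\qquad x\in\mathbb R^d. \tag{1}$$

For $0<\lambda<1/2$ and $\mu_1\ne\mu_2$, identifiability of (1) was proved for $d=1$ by Bordes, Mottelet and Vandekerkhove [2] and by Hunter, Wang and Hettmansperger [7]. Ge, Guo, Wang and Zhang [5] extended it to all $d$.

These proofs share a reduction. Two representations of $G$ give independent two-point random vectors $Y$ and $Y'$ whose difference is symmetric about the origin. It remains to decide when this is possible, given that $Y-Y'$ has up to four atoms, some of which may coincide. In [2] this is done through the linear independence of sine functions and a case analysis, on which [3] also relies. In [7], Theorem 1 makes the reduction and Theorem 2 solves the resulting discrete problem on the line. The proof in [5] projects onto lines and then invokes that Theorem 2.

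In this article we bypass the discrete problem. We read $\mu_2$, $\lambda$ and $\mu_1$, in that order, from the phase of the characteristic function of $G$. There are no atoms to order or match and no univariate theorem to lift. Beyond elementary calculus and geometry, we use only the identity theorem for real-analytic functions and the basic properties of characteristic functions, both of which the earlier proofs also need.

The ingredients have precedents. Factoring the characteristic function and arguing analytically from a neighborhood of the origin is already part of [2, 5, 7]. The fact that the two-point factor never vanishes is used in [3]. Delaigle and Hall [4] base a deconvolution method on the invariance of the phase under symmetric noise with a positive characteristic function. The observation that an exponential sum with a dominant term has a linear-plus-bounded argument goes back to Lagrange's work on mean motion; see the introduction of [8]. Our contribution is to combine these facts into a direct recovery of all three parameters, an argument we have not found in the literature.

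Section 2 sets out the model, the theorem and the phase function. Section 3 draws a consequence for the estimation criterion of [5], and Section 4 discusses the scope of the argument. The proofs are in Appendices A and B.

## 2. MODEL AND IDENTIFIABILITY

Fix $d\ge1$. Let $\mathcal F$ be the class of distribution functions of random vectors $Z$ in $\mathbb R^d$ with $Z\overset{\mathrm d}{=}-Z$. Equivalently, $F\in\mathcal F$ when its characteristic function $\phi_F$ is real. As in [5], the Euclidean parameter ranges over

$$\Theta=\{\theta=(\lambda,\mu_1,\mu_2):\ 0<\lambda<1/2,\ \ \mu_1,\mu_2\in\mathbb R^d,\ \ \mu_1\neq\mu_2\}.$$

The characteristic function of the mixture (1) is

$$\phi_G(t)=\phi(t;\theta)\,\phi_F(t),\qquad \phi(t;\theta)=\lambda e^{it^\top\mu_1}+(1-\lambda)e^{it^\top\mu_2}. \tag{2}$$

The result to be proved is Theorem 2.1 of [5], with its hypotheses unchanged.

**Theorem 2.1.** *If $(\theta,F)$ and $(\theta',F')$ belong to $\Theta\times\mathcal F$ and*

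$$\phi(t;\theta)\,\phi_F(t)=\phi(t;\theta')\,\phi_{F'}(t)\qquad\text{for all }t\in\mathbb R^d, \tag{3}$$

*then $\theta=\theta'$ and $F=F'$.*

To define the phase, we factor out the heavier component:

$$\phi(t;\theta)=e^{it^\top\mu_2}z_\theta(t),\qquad z_\theta(t)=1-\lambda+\lambda e^{it^\top(\mu_1-\mu_2)}.$$

Since $\operatorname{Re}z_\theta\ge1-2\lambda>0$, the principal argument of $z_\theta(t)$ is

$$\alpha_\theta(t)=\arctan\frac{\lambda\sin\{t^\top(\mu_1-\mu_2)\}}{1-\lambda+\lambda\cos\{t^\top(\mu_1-\mu_2)\}}. \tag{4}$$

This function is real-analytic on all of $\mathbb R^d$ and satisfies $|\alpha_\theta|<\pi/2$. We call

$$\psi_\theta(t)=t^\top\mu_2+\alpha_\theta(t)$$

the *phase* of $\theta$. With this notation, (2) reads

$$\phi_G(t)=e^{i\psi_\theta(t)}\,|z_\theta(t)|\,\phi_F(t). \tag{5}$$

Appendix A proves Theorem 2.1 by showing that $G$ determines $\psi_\theta$ and that $\psi_\theta$ determines $\theta$.

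## 3. CONSEQUENCE FOR ESTIMATION

The estimators of [5, 7] search for the parameter that makes a randomly shifted observation symmetric. The phase also shows that this parameter is unique.

Let $U$ have distribution (1) with parameter $(\theta_0,F_0)\in\Theta\times\mathcal F$. For $\theta\in\Theta$, let $V$ be independent of $U$ and equal to $-\mu_1$ or $-\mu_2$ with probabilities $\lambda$ and $1-\lambda$. Put $W=U+V$, and let $W_1,W_2$ be independent copies of $W$.

**Theorem 3.1.** *The vector $W$ is symmetric about the origin if and only if $\theta=\theta_0$. If in addition $E\|U\|<\infty$, then the E-distance criterion*

$$\mathcal D(\theta)=E\|W_1+W_2\|-E\|W_1-W_2\|$$

*is nonnegative on $\Theta$ and vanishes only at $\theta_0$.*

This is the uniqueness property on which Section 3.1 of [5] rests. We prove it in Appendix B. The large-sample results of [5] are not revisited here.

## 4. DISCUSSION

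The inequality $\lambda<1/2$ keeps the circle traced by $z_\theta$ inside the open right half-plane. At $\lambda=1/2$ the circle passes through the origin, and identifiability fails, as an example adapted from [7] shows. For $v\neq0$, the uniform distribution on $\{\pm v,\pm3v\}$ arises from $F$ uniform on $\{\pm v\}$ with locations $\pm2v$. It also arises from $F$ uniform on $\{\pm2v\}$ with locations $\pm v$.

Part of the argument applies to any finite number of components. If one weight exceeds $1/2$, factoring out that component again leaves a function with positive real part. Steps 1 and 2(i) of Appendix A then show that its location is identifiable among symmetric location mixtures having a weight above $1/2$. Steps 2(ii) and 2(iii) are specific to two components, and we make no claim about the remaining parameters of larger mixtures.

## APPENDIX A. IDENTIFIABILITY PROOF

*Proof of Theorem 2.1.* Write $\phi_G$ for the common value in (3).

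**Step 1: the phases agree near the origin.** The function $\phi_F$ is real and continuous with $\phi_F(0)=1$, and $\psi_\theta$ is continuous with $\psi_\theta(0)=0$. For small $t$ we therefore have $\phi_F(t)>0$ and $|\psi_\theta(t)|<\pi$. By (5), $\psi_\theta(t)$ is then the principal argument of $\phi_G(t)$. The same holds for $\psi_{\theta'}$, so $\psi_\theta=\psi_{\theta'}$ near $0$.

**Step 2: the phase determines $\theta$.** Both phases are real-analytic on $\mathbb R^d$ and agree near $0$. By the identity theorem,

$$t^\top\mu_2+\alpha_\theta(t)=t^\top\mu_2'+\alpha_{\theta'}(t)\qquad\text{for all }t\in\mathbb R^d.$$

(i) The linear function $t^\top(\mu_2-\mu_2')=\alpha_{\theta'}(t)-\alpha_\theta(t)$ is bounded, so it is zero. Thus $\mu_2=\mu_2'$ and $\alpha_\theta=\alpha_{\theta'}$.

(ii) As $\mu_1\ne\mu_2$, the point $z_\theta(t)$ runs over the whole circle with center $1-\lambda$ and radius $\lambda$. Its argument is largest where the ray from the origin is tangent to the circle. The right triangle formed by the origin, the center and the point of tangency gives

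$$\sin\Big(\max_t\alpha_\theta(t)\Big)=\frac{\lambda}{1-\lambda}.$$

The right side is strictly increasing in $\lambda$, so $\lambda=\lambda'$.

(iii) By (4), $\nabla\alpha_\theta(0)=\lambda(\mu_1-\mu_2)$. Since $\lambda=\lambda'>0$ and $\mu_2=\mu_2'$, we obtain $\mu_1=\mu_1'$.

**Step 3: the component distribution.** Now $\theta=\theta'$, and $|\phi(t;\theta)|=|z_\theta(t)|>0$ for every $t$. Cancelling this factor in (3) gives $\phi_F=\phi_{F'}$, and hence $F=F'$. $\square$

## APPENDIX B. UNIQUE MINIMIZER PROOF

*Proof of Theorem 3.1.* The characteristic function of $V$ is $\overline{\phi(t;\theta)}$. By independence and (5),

$$\phi_W(t)=e^{i\{\psi_{\theta_0}(t)-\psi_\theta(t)\}}\,|z_{\theta_0}(t)|\,|z_\theta(t)|\,\phi_{F_0}(t).$$

If $\theta=\theta_0$, this is real, so $W$ is symmetric. Conversely, suppose that $\phi_W$ is real. For small $t$ we have $\phi_{F_0}(t)>0$ and $|\psi_{\theta_0}(t)-\psi_\theta(t)|<\pi$, which forces $\psi_{\theta_0}(t)=\psi_\theta(t)$. Step 2 of Appendix A then gives $\theta=\theta_0$.

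For the second assertion we use the energy inequality [10]. Let $X,X',Y,Y'$ be independent random vectors in $\mathbb R^d$ with finite first moments, where $X'\overset{\mathrm d}{=}X$ and $Y'\overset{\mathrm d}{=}Y$. Then

$$2E\|X-Y\|-E\|X-X'\|-E\|Y-Y'\|\ge0,$$

with equality if and only if $X\overset{\mathrm d}{=}Y$. When $X\overset{\mathrm d}{=}W$ and $Y\overset{\mathrm d}{=}-W$, the left side equals $2\mathcal D(\theta)$. Hence $\mathcal D(\theta)\ge0$, with equality exactly when $W$ is symmetric, that is, when $\theta=\theta_0$. $\square$
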